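# Nonidentifiable Countable Mixtures of Separated, Classifiable *t* Distributions, and a Problem of Carleson and Garnett

Claude

*Autonomous unpublished manuscript*

In every dimension $n\ge2$, and for any number of degrees of freedom, we construct a sequence of spherical Student $t$ distributions whose countable mixtures are not identifiable. Yet their pairwise Bhattacharyya coefficients are as small as desired, and one classification rule recognizes each of them with probability bounded away from zero. An application is made to determining the number of clusters. The Cauchy case shows that separation and the Carleson condition do not imply interpolation by bounded harmonic functions in $R^{n+1}_+$, $n\ge2$. This answers a question of Carleson and Garnett (1975).

*Key words and phrases.* Clustering, identifiability, mixture densities, misclassification, harmonic interpolation.

## 1. Introduction

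Redner [13] showed that maximum likelihood eventually finds the number of classes in a finite mixture, provided the nonzero prior probabilities are bounded below and the classes are kept apart. He proposed to measure separation by the Bhattacharyya coefficient, on account of its connection with misclassification. His argument needs a compact parameter set and a fixed bound on the number of classes. We ask whether conditions on misclassification can replace these two restrictions.

For separated normal classes, the effect of a growing number of classes is studied by Regev and Vijayaraghavan [14] and Qiao et al. [12]. See also Gassiat and Naulet [9] on estimating their number, and Nguyen and Nguyen [11] on infinite normal mixtures. We consider $t$ classes, whose finite mixtures are identifiable (Holzmann, Munk and Gneiting [10]).

Fix $\nu>0$ and put $a=n+\nu$. For $\theta=(\mu,\sigma)$ in $\Omega=R^n\times(0,\infty)$ let

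$$f(x,\theta)=\kappa\,\sigma^{\nu}(\sigma^2+|x-\mu|^2)^{-a/2},\qquad x\in R^n,$$

where $\kappa$ is the normalizing constant. These are the spherical $t$ densities with $\nu$ degrees of freedom. For a finite or infinite sequence of classes $\theta_j$, write $f_j=f(\cdot,\theta_j)$. Call the sequence *stable* if, for some $c>0$ and all summable real $(c_j)$,

$$\Big\|\sum c_jf_j\Big\|_1\ge c\sum|c_j|. \tag{1}$$

For a stable sequence the mixture density determines the prior probabilities, with an error bound that does not depend on how many classes are present. Consider the following assumptions.

**ASSUMPTION 1.** There is $\rho<1$ such that $\beta(\theta_i,\theta_j)=\int(f_if_j)^{1/2}\le\rho$ for $i\ne j$.

**ASSUMPTION 2.** There are $p>0$ and measurable functions $d_j\ge0$ with $\sum d_j\le1$ such that $\int d_jf_j\ge p$ for every $j$.

Assumption 2 says that some randomized rule misclassifies each class with probability at most $1-p$. Both assumptions are necessary for stability, the second by a theorem of Dor [7]. If $p>1/2$, integrating against $\sum(\operatorname{sign}c_j)d_j$ gives (1) with $c=2p-1$. The question is whether the two necessary conditions are sufficient.

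For $\nu=1$ this is an old question in analysis. The density $f$ is then the Poisson kernel of the half-space $\Omega=R^{n+1}_+$. By duality, (1) says that $(\theta_j)$ is *interpolating*: every bounded sequence equals $(u(\theta_j))$ for some bounded harmonic function $u$. By Lemma 1 below, Assumption 1 is separation in the hyperbolic metric, and Assumption 2 is the Carleson condition

$$\sum\{\sigma_j^n:\ \mu_j\in Q,\ \sigma_j\le\ell_Q\}\le M|Q|\quad\text{for every dyadic cube }Q. \tag{2}$$

Here $\ell_Q$ is the side of $Q$ and $|Q|$ its volume. Allowing all cubes changes only the constant. Two classical results therefore read as follows.

**THEOREM 1.** (Carleson [5], Garnett [8]). *For $n=\nu=1$, a sequence is stable if and only if it satisfies Assumptions* 1 *and* 2.

**THEOREM 2.** (Carleson and Garnett [6]). *For $\nu=1$ and any $n$, a sequence satisfying Assumptions* 1 *and* 2 *is a finite union of stable sequences.*

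Carleson and Garnett left open whether the sequence itself must be stable when $n\ge2$; see also Blasi and Nicolau [2]. We know of no earlier solution. We show that it need not be stable, and that even identifiability can fail. This holds for every $\nu$ when $n\ge2$, and for $\nu<1$ when $n=1$. In the examples $\rho$ is arbitrary, while $p$ is a small constant depending on $n,\nu,\rho$.

Vanishing absolutely convergent sums of Poisson kernels are classical when Assumption 2 is not imposed (Bonsall and Walsh [3]). The device of reducing a function in $L^q$, for small $q$, by highly concentrated corrections comes from Wolff [15], Bourgain and Wolff [4], and Aleksandrov and Kargaev [1]. Lemmas 3 and 4 adapt it to $t$ densities. The main new step is Lemma 5, which turns this gain into a gain in $L^1$ while keeping the constant in (2) bounded.

## 2. A nonidentifiable sequence of classes

The main result is the following.

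**THEOREM 3.** *Suppose that $n\ge2$ and $\nu>0$, or that $n=1$ and $0<\nu<1$. For each $\rho\in(0,1)$ there is a sequence $\theta_0,\theta_1,\ldots$ satisfying Assumption* 1 *with this $\rho$, and Assumption* 2 *with some $p>0$, such that*

(a) *$f_0=\sum_{j\ge1}c_jf_j$ in $L^1$, for some real $c_j$ with $\sum|c_j|<\infty$;*

(b) *the linear span of the $f_j$ is dense in $L^1(R^n)$, even after any finite number of them are deleted.*

We begin with the geometric form of the assumptions.

**LEMMA 1.** *For any $n$ and $\nu$, Assumption* 1 *holds if and only if the hyperbolic distances between the $\theta_j$ are bounded below. Also, $\beta(\theta,\theta')\to0$ as the distance between $\theta$ and $\theta'$ tends to infinity. Assumption* 2 *holds if and only if* (2) *holds for some $M$. In each equivalence the constants depend only on one another and on $n,\nu$.*

PROOF. Translations and dilations preserve $\beta$ and act transitively on $\Omega$ by hyperbolic isometries. The function $\beta((0,1),\cdot)$ is continuous and equals one only at $(0,1)$. It vanishes at infinity, because $f(\cdot,\theta)^{1/2}\to0$ weakly in $L^2$ as $\theta$ leaves every compact set. This proves the statements about $\beta$.

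Suppose Assumption 2 holds. Choose $R$ so that $f_j$ has mass at most $p/2$ outside the ball $B_j$ with center $\mu_j$ and radius $R\sigma_j$. Since $f_j\le\kappa\sigma_j^{-n}$, we have $\int_{B_j}d_j\ge p\sigma_j^n/(2\kappa)$. For the indices in (2), the balls $B_j$ lie in a cube of volume $(2R+1)^n|Q|$. Summing over these indices gives (2).

Conversely, assume (2). Let $Q_j$ be the dyadic cube containing $\mu_j$ with $\sigma_j\le\ell_{Q_j}<2\sigma_j$, and put

$$h_j(x)=\#\{i:\ x\in Q_i\subset Q_j\},\qquad K=2^{n+1}M.$$

Then $\int h_j\le K|Q_j|/2$, so $S_j=\{x\in Q_j:h_j(x)\le K\}$ has measure at least $|Q_j|/2$. If $x$ belongs to $k$ of the sets $S_j$, one of these with the largest cube has $h_j(x)\ge k$. Hence $k\le K$. Since $f_j\ge c(n,\nu)/|Q_j|$ on $Q_j$, the functions $d_j=1_{S_j}/K$ satisfy Assumption 2. ∎

Let $I=[0,1)^n$. To a dyadic cube $Q=x_Q+\ell_QI$ attach the class $(x_Q,\ell_Q)$, with density $f_Q$. For a family $\mathcal F$ of dyadic cubes, the best constant in (2) is

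$$M(\mathcal F)=\sup_Q\frac1{|Q|}\sum_{Q'\in\mathcal F,\ Q'\subset Q}|Q'|.$$

Let $A\ge2$ be a power of two. Call $\mathcal F$ *spaced* if any two distinct members with $\ell_Q\ge\ell_{Q'}$ satisfy

$$\ell_Q\ge A\ell_{Q'}\qquad\text{or}\qquad|x_Q-x_{Q'}|\ge A\ell_Q .$$

The hyperbolic separation of a spaced family tends to infinity with $A$. We fix $A$ so large that every spaced family satisfies Assumption 1 with the given $\rho$. Constants in this section may depend on $n,\nu,A$.

A *pattern* $P$ is a finite nonempty family $\mathcal F$ of dyadic subcubes of $I$ with real coefficients $c_Q$, such that the family of all translates $Q+m$, $m\in Z^n$, is spaced. Its *residual* is the continuous periodic function

$$W_P(x)=1-\sum_{m\in Z^n}\sum_{Q\in\mathcal F}c_Qf_Q(x-m).$$

For $0<q\le1$ put

$$e_q(P)=\int_I|W_P|^q,\quad v(P)=\sum_{\mathcal F}|Q|,\quad M(P)=M(\mathcal F),\quad\Lambda(P)=\sum_{\mathcal F}|c_Q|.$$

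Note that $e_1(P)\le1+\Lambda(P)$. Our aim is to find patterns with $e_1<1/2$, with arbitrarily small volume $v$, and with bounded $M$.

Small copies of a pattern can be used to approximate any function. Let $\ell$ be a negative power of two. Let $g_m$ be the average of $g$ over $\ell(m+I)$, and let $g^\ell$ be the step function with these values. Define

$$U_\ell g=\sum_{m\in Z^n}\sum_{Q\in\mathcal F}\ell^ng_mc_Q\,f_{\ell(Q+m)}.$$

For $g\in L^1(R^n)$, the absolute values of these coefficients sum to at most $\Lambda(P)\|g\|_1$.

**LEMMA 2.** *If $g\in L^1(R^n)$, then*

$$\|g-U_\ell g-g^\ell\,W_P(\cdot/\ell)\|_1\to0\qquad\text{as }\ell\to0.$$

*In particular, $\|g-U_\ell g\|_1\to e_1(P)\|g\|_1$. The same holds for bounded periodic $g$, with norms taken over $I$.*

PROOF. Put $r=1_I-\sum c_Qf_Q$. At the point $x=\ell(k+y)$, where $k\in Z^n$ and $y\in I$,

$$g^\ell(x)-U_\ell g(x)=\sum_jg_{k-j}\,r(y+j),\qquad g^\ell(x)W_P(x/\ell)=\sum_jg_k\,r(y+j).$$

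The norm of the difference is at most

$$\sum_j\|g(\cdot-\ell j)-g\|_1\int_{I+j}|r|,$$

which tends to zero by dominated convergence. Also $\|g-g^\ell\|_1\to0$. The second assertion follows because $g^\ell$ is constant on each period cell of $W_P(\cdot/\ell)$. ∎

Now let $P,P'$ be patterns and let $E\subset I$ be a finite union of dyadic cubes. Apply the operator $U_\ell$ of $P'$ to the periodic extension of $W_P1_E$. Add to $P$ the resulting cubes in $E$, with their coefficients. For small $\ell$, every new side is less than $1/A$ times every old side, so the result is a pattern $P''$. We call it the *refinement of $P$ by $P'$ on $E$*. For small $\ell$ it satisfies

$$\begin{aligned}
v(P'')&=v(P)+|E|\,v(P'),\\
M(P'')&\le\max\{M(P)+v(P'),\ M(P')\},\\
\Lambda(P'')&\le\Lambda(P)+\Lambda(P')\int_E|W_P|.
\end{aligned}\tag{3}$$

To check the second line, consider a dyadic cube $Q$. If $\ell_Q\ge\ell$, the new cubes in $Q$ have total volume at most $v(P')|Q|$. If $\ell_Q<\ell$, then $Q$ contains no old cube and meets at most one copy of $P'$.

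Moreover, as $\ell\to0$,

$$e_q(P'')\to\int_{I\setminus E}|W_P|^q+e_q(P')\int_E|W_P|^q. \tag{4}$$

This follows from Lemma 2 and the inequality $\big|\int_I|g|^q-\int_I|g'|^q\big|\le(\int_I|g-g'|)^q$.

Suppose $e_q(P)<\eta$. Put $P^{(1)}=P$, and obtain $P^{(J+1)}$ by refining $P^{(J)}$ by $P$ on $I$. Taking $\ell$ small enough at each step, we get from (3) and (4)

$$\begin{gathered}
e_q(P^{(J)})<\eta^J,\qquad v(P^{(J)})=Jv(P),\\
M(P^{(J)})\le M(P)+Jv(P),\qquad1+\Lambda(P^{(J)})\le(1+\Lambda(P))^J.
\end{gathered}\tag{5}$$

When $q=1$ and $\eta=1/2$, the last line of (3) also gives $\Lambda(P^{(J)})\le2\Lambda(P)$.

The restriction on $n$ and $\nu$ enters only through the next lemma.

**LEMMA 3.** *Under the hypothesis of Theorem* 3 *there is a function $h(x)=\sum_{j=0}^db_j|x|^{-a-2j}$, with real coefficients, such that*

$$\int_{R^n}\log|1-h|<0.$$

PROOF. If $n=1$ and $\nu<1$, then $1<a<2$. Take $h=|x|^{-a}$. Integration by parts gives

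$$\int_R\log|1-h|=2a\ \mathrm{p.v.}\!\int_0^\infty\frac{dx}{1-x^a}=2\pi\cot(\pi/a)<0.$$

If $n\ge2$, write $u=1/|x|$, choose an integer $k\ge a/2$, and put

$$h_J(x)=u^a\prod_{j=1}^J(1-u^2/j^2)^{2k}.$$

These functions have the required form. They converge pointwise to $h_\infty=u^a(\sin\pi u/\pi u)^{2k}$, and $0<h_\infty\le\pi^{-a}$ almost everywhere. Since $\prod_j(1+u^2/j^2)\le e^{\pi u}$,

$$\log|1-h_J|\le\log(1+u^ae^{2k\pi u}).$$

The right side is $O(|x|^{-a})$ at infinity and $O(1/|x|)$ at the origin. It is integrable because $a>n\ge2$. By Fatou's lemma,

$$\limsup_J\int\log|1-h_J|\le\int\log(1-h_\infty)<0.\qquad∎$$

**LEMMA 4.** *Under the same hypothesis there are $q,\eta\in(0,1)$ and a positive integer $b$ such that, for every large integer $t$, some pattern $R_t$ satisfies*

$$e_q(R_t)<\eta,\qquad v(R_t)\le2^{1-t},\qquad M(R_t)\le2,\qquad1+\Lambda(R_t)\le2^{bt}.$$

PROOF. Take $h$ from Lemma 3. The function $|1-h|^q-1$ is integrable when $0<q<n/(a+2d)$, and $(y^q-1)/y^0q$ decreases to $\log y$ as $q\downarrow0$. By monotone convergence we can fix such a $q$ with

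$$\gamma=\int_{R^n}(|1-h|^q-1)<0.$$

We first make $h$ periodic. Let $H_\lambda(x)=\sum_mh((x-m)/\lambda)$. On $I^*=[-\frac12,\frac12)^n$ we have $H_\lambda(x)=h(x/\lambda)+O(\lambda^a)$ uniformly as $\lambda\to0$. Choose $R$ so that $|h(y)|\le1/4$ for $|y|\ge R$. The difference between $|1-H_\lambda(x)|^q$ and $|1-h(x/\lambda)|^q$ is $O(\lambda^a)$ where $|x|\ge R\lambda$. It is $O(\lambda^{aq})$ on the rest of $I^*$, which has volume $O(\lambda^n)$. Therefore

$$\int_{I^*}|1-H_\lambda|^q=1+\lambda^n(\gamma+o(1)).$$

Fix $\lambda$ and $\eta$ so that this integral is less than $\eta$ and $\eta<1$. Absorbing $\lambda$ into the $b_j$, we may suppose that

$$\int_{I^*}\Big|1-\sum_mh(x-m)\Big|^qdx<\eta. \tag{6}$$

We next realize $h$ by the tails of narrow classes. For $|x|>\sigma$,

$$f(x,(0,\sigma))=\kappa\sigma^\nu\sum_{i\ge0}\binom{-a/2}{i}\sigma^{2i}|x|^{-a-2i},$$

and none of these binomial coefficients vanishes. Use the scales $\sigma=A^{-l}$, $0\le l\le d$. Inverting a Vandermonde matrix gives, for each $j\le d$, a linear combination $\Phi_j$ of these $d+1$ densities with $|x|^{a+2j}\Phi_j(x)\to1$ at infinity. Since $\Phi_j$ is bounded, $|\Phi_j(x)|\le C|x|^{-a-2j}$ for all $x\ne0$.

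Put $\delta=2^{-t}$ and

$$h^\delta(x)=\sum_{j=0}^db_j\delta^{-a-2j}\Phi_j(x/\delta).$$

This is a linear combination of the densities attached to the cubes $\delta A^{-l}I$, $0\le l\le d$, with coefficients $O(\delta^{n-a-2d})$. For $\delta\le1/A$ these cubes and coefficients form a pattern $R_t$. It has the stated bounds on $v$, $M$ and $\Lambda$ when $b$ and $t$ are large.

As $t\to\infty$, $h^\delta(x)\to h(x)$ for $x\ne0$, with the majorant $C\sum_{j\le d}|x|^{-a-2j}$. The $q$th power of the periodized majorant is integrable on $I^*$. Dominated convergence and (6) give $e_q(R_t)<\eta$ for large $t$. ∎

Iterating $R_t$ uses very little volume and makes the residual small on most of $I$, but it may be enormous on the remainder. We repair it there with a pattern already constructed. The set needing repair shrinks exponentially in $t$, while the number of repairs grows only like $t^2$.

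**LEMMA 5.** *Under the same hypothesis there are patterns $P_1,P_2,\ldots$ and a constant $C$ such that*

$$e_1(P_i)<\tfrac12,\qquad v(P_i)\le C(2/3)^i,\qquad M(P_i)\le C,\qquad\Lambda(P_i)\le2^{Ci^3}.$$

PROOF. Give the single cube $A^{-1}I$ a coefficient $c\in(0,1)$ so small that the residual is nonnegative. This pattern has $e_1=1-c$. By (5), some iterate $P_1$ has $e_1(P_1)<1/2$.

Choose $t_0$ so large that, for every $t\ge t_0$, Lemma 4 applies and

$$8\eta^t(bt^2+3)\le\tfrac12. \tag{7}$$

Suppose $P_i$ has been defined with $e_1(P_i)<1/2$, and write $v_i,M_i,\Lambda_i$ for its other characteristics. Put

$$t=t_0+i,\qquad J_i=bt^2+3,\qquad R=R_t^{(t)}.$$

By (5),

$$e_q(R)<\eta^t,\qquad v(R)\le t2^{1-t},\qquad M(R)\le3,\qquad e_1(R)\le1+\Lambda(R)\le2^{bt^2}.$$

Since $W_R$ is uniformly continuous, there is a finite union $E\subset I$ of dyadic cubes such that $|W_R|\le1/4$ on $I\setminus E$ and $|W_R|\ge1/8$ on $E$. By Markov's inequality, $|E|\le8\eta^t$.

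Let $P_{i+1}$ be the refinement of $R$ by $P_i^{(J_i)}$ on $E$. The limit in (4), taken with exponent one, is at most

$$\tfrac14+2^{-J_i}2^{bt^2}=\tfrac38.$$

So $e_1(P_{i+1})<1/2$ if $\ell$ is small enough. From (3), (5) and (7),

$$\begin{aligned}
v_{i+1}&\le t2^{1-t}+8\eta^tJ_iv_i\le t2^{1-t}+v_i/2,\\
M_{i+1}&\le\max(3,M_i)+J_iv_i,\\
1+\Lambda_{i+1}&\le2^{bt^2}(1+2\Lambda_i).
\end{aligned}$$

The first inequality gives $v_i=O((2/3)^i)$. Hence $\sum J_iv_i<\infty$, and the second shows that $M_i$ is bounded. The third gives $\log(1+\Lambda_i)=O(i^3)$. ∎

PROOF OF THEOREM 3. List the patterns of Lemma 5 in order, repeating $P_i$ exactly $i^3$ times. Call the resulting sequence $P^*_1,P^*_2,\ldots$. The first occurrence of $P_i$ is preceded by at least $(i-1)^4/4$ terms, so

$$\sum_sv(P^*_s)<\infty,\qquad\sum_s2^{-s}\Lambda(P^*_s)<\infty. \tag{8}$$

Let $u_1,u_2,\ldots$ be dense in $L^1(R^n)$. Start with the cube $I$ and the function $r_0=f_0=f_I$. At stage $s$ choose a negative power of two $\ell_s$, less than $1/A$ times every side used so far. Let $V_s$ be the operator $U_{\ell_s}$ of $P^*_s$. By Lemma 2 we may take $\ell_s$ so small that

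$$\|g-V_sg\|_1\le\tfrac12\|g\|_1\qquad\text{for }g=r_{s-1},u_1,\ldots,u_s. \tag{9}$$

Put $r_s=r_{s-1}-V_sr_{s-1}$. Adjoin the $s$th *layer*, consisting of all cubes $\ell_s(Q+m)$ with $Q$ in $P^*_s$ and $m\in Z^n$. Let $\mathcal F$ consist of $I$ and all the layers, and enumerate its classes as $\theta_0,\theta_1,\ldots$, beginning with $I$.

The family $\mathcal F$ is spaced, so Assumption 1 holds. To verify (2), fix a dyadic cube $Q$. A layer with $\ell_s\le\ell_Q$ contributes volume $v(P^*_s)|Q|$. Among the layers with $\ell_s>\ell_Q$, only the last can have a cube inside $Q$, and it contributes at most $M(P^*_s)|Q|$. Thus

$$M(\mathcal F)\le1+\sup_sM(P^*_s)+\sum_sv(P^*_s)<\infty,$$

and Assumption 2 follows from Lemma 1.

By (9), $\|r_s\|_1\le2^{-s}$, and so $f_0=\sum_sV_sr_{s-1}$. The absolute values of the coefficients in this expansion sum to at most $\sum_s2^{1-s}\Lambda(P^*_s)$, which is finite by (8). This proves (a).

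Finally, suppose $\psi\in L^\infty$ and $\int\psi f_j=0$ for all but finitely many $j$. For each $k$ we then have $\int\psi V_su_k=0$ for large $s$. By (9),

$$\Big|\int\psi u_k\Big|\le\tfrac12\|\psi\|_\infty\|u_k\|_1.$$

Since the $u_k$ are dense, $\|\psi\|_\infty\le\frac12\|\psi\|_\infty$, so $\psi=0$. The Hahn–Banach theorem gives (b). ∎

## 3. Applications to mixture families and to interpolation

The first consequence concerns estimation when the possible classes are completely known.

**THEOREM 4.** *For the sequence of Theorem* 3 *there are probability vectors $\alpha$ and $\alpha'$ with disjoint supports such that $\sum\alpha_jf_j=\sum\alpha'_jf_j$ almost everywhere, and $\alpha_0>0=\alpha'_0$. Hence no estimate of the prior probability of class $0$ is consistent for all countable mixtures of these classes.*

PROOF. Write part (a) of Theorem 3 as $\sum_{j\ge0}b_jf_j=0$ with $b_0=1$. Integration gives $\sum b_j=0$. Normalize the positive and negative parts of $(b_j)$ to obtain $\alpha$ and $\alpha'$. ∎

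So the need to pass to a quotient space, as in [13], does not arise only from permuted, repeated or empty classes. Under Assumptions 1 and 2, one point of the quotient can contain two mixtures with no class in common.

We turn to finite mixtures with an unknown number of classes. Fix $\rho$ and $p$. Call a finite mixture *$\varepsilon$-admissible* if all its prior probabilities are at least $\varepsilon$ and its classes satisfy Assumptions 1 and 2 with these constants. Let $N(\varepsilon)$ be the least sample size with which any two $\varepsilon$-admissible mixtures having different numbers of classes can be tested against each other, with both error probabilities at most $1/3$. An estimate of the number of classes that is correct with probability at least $2/3$ for every admissible mixture needs at least $N(\varepsilon)$ observations.

**THEOREM 5.** (a) *If $n=1$ and $\nu$ is an odd integer, then $N(\varepsilon)=O(\varepsilon^{-2})$ for every $\rho<1$ and $p>0$.*

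(b) *If $n\ge2$, or if $n=1$ and $\nu<1$, then for every $\rho\in(0,1)$ and all sufficiently small $p>0$ we have $\varepsilon^2N(\varepsilon)\to\infty$ as $\varepsilon\to0$.*

PROOF. (a) This is the classical Blaschke product argument. Identify $(\mu,\sigma)$ with $z=\mu+i\sigma$. By Lemma 1, the classes of each mixture are at hyperbolic distance at least $2\tau$ from one another, where $\tau=\tau(\nu,\rho)>0$. By the pigeonhole principle, the mixture with more classes has a class $z_0$ at distance at least $\tau$ from every class of the other mixture.

Let $B$ be the finite Blaschke product vanishing at all the remaining classes $z_j$ of both mixtures. Then

$$-\log|B(z_0)|\le C_\tau\sum_j\frac{\sigma_0\sigma_j}{|z_0-\bar z_j|^2}\le C(\nu,\rho,p).$$

The last step uses (2): the points with $|z_0-\bar z_j|\le2^l\sigma_0$ have $\sum\sigma_j\le C2^l\sigma_0$.

Put $k=(\nu+1)/2$. Let $\chi$ be the polynomial with $\chi(0)=0$, $\chi(1)=1$ and $\chi'(w)$ proportional to $w^k(1-w)^k$. Set $G=\chi(B/B(z_0))$. By residues, $\int Gf(\cdot,\theta)$ is a linear combination of $G(z),\ldots,G^{(k-1)}(z)$. The coefficient of $G(z)$ is one, since $\int f=1$. Hence the integral is one at $z_0$ and zero at every other class.

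The statistic $\operatorname{Re}G(X)$ is thus bounded by a constant depending only on $\nu,\rho,p$, and its means under the two mixtures differ by at least $\varepsilon$. Chebyshev's inequality gives (a).

(b) Let $\mathcal F$ be the family constructed for Theorem 3, and fix $\delta>0$. Truncating the series in part (a) of that theorem and adjusting one coefficient gives

$$r=f_0-\sum_{j=1}^kc_jf_j,\qquad\int r=0,\qquad\|r\|_1\le\delta.$$

We majorize $|r|$ by a positive combination of further classes. The function $r$ is continuous and is $O(|x|^{-a})$. For a large power of two $L\ge A$ we therefore have $|r|\le\delta f_{LI}$ on $\{|x|\ge L\}$.

Cover $\{|x|\le L\}$ by the cubes $\ell(m+I)$ that meet it, and let $s_m$ be the supremum of $|r|$ on the $m$th cube. Put $Q_m=\ell m+(\ell/A)I$. On $\ell(m+I)$ we have $f_{Q_m}\ge c\ell^{-n}$, where $c=c(n,\nu,A)>0$. Hence

$$w=\delta f_{LI}+c^{-1}\sum_m\ell^ns_mf_{Q_m}\ge|r|.$$

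For small $\ell$, convergence of Riemann sums gives $\int w\le(1+2/c)\delta$. Also for small $\ell$, the classes occurring in $r$ and $w$ form a spaced family, with constant at most $M(\mathcal F)+2$ in (2). They therefore satisfy Assumption 1, and Assumption 2 with a $p$ that does not depend on $\delta$.

Define

$$u=\frac{w}{2\int w}+\frac1{2k}\sum_{j=1}^kf_j,\qquad g=\varepsilon f_0+(1-\varepsilon)u,\qquad g'=g-\varepsilon r.$$

For all small $\varepsilon$, both $g$ and $g'$ are $\varepsilon$-admissible, and $g$ has exactly one more class than $g'$. Since $g\ge|r|/(4\int w)$,

$$D=\int\frac{(g-g')^2}{g}\le4\varepsilon^2\|r\|_1\int w\le C\varepsilon^2\delta^2,$$

where $C$ does not depend on $\delta$.

A test with both errors at most $1/3$ requires the two joint densities to be at $L^1$ distance at least $2/3$. By the Schwarz inequality this requires $(1+D)^N-1\ge4/9$. Thus

$$\liminf_{\varepsilon\to0}\varepsilon^2N(\varepsilon)\ge\frac{\log(13/9)}{C\delta^2}.$$

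Since $\delta$ is arbitrary, (b) follows. ∎

The last theorem answers the question of Carleson and Garnett.

**THEOREM 6.** *For every $n\ge2$ there is a sequence in $R^{n+1}_+$ that satisfies the Carleson condition* (2), *has pairwise hyperbolic distances exceeding any prescribed number, and is not interpolating for bounded harmonic functions. Indeed, a bounded harmonic function that vanishes at all but finitely many of its points is identically zero.*

PROOF. Apply the construction of Theorem 3 with $\nu=1$ and $A$ large. Every bounded harmonic function on the half-space has the form $u(\theta)=\int\psi(x)f(x,\theta)\,dx$ with $\psi\in L^\infty$. If $u(\theta_j)=0$ for all but finitely many $j$, part (b) of Theorem 3 gives $\psi=0$. In particular, the values $1,0,0,\ldots$ cannot be interpolated. ∎

The construction depends on polynomial tails. It does not decide whether Assumptions 1 and 2 imply stability for normal classes. Theorem 5 also leaves open the case of $t$ classes on the line when $\nu>1$ is not an odd integer.
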